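# Can Nonlinear Embeddings Replace Depth? Precision and Adaptive Inference in Generalized Linear Attention Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized linear attention transformer may pool any function of its tokens. Raj and Reddy's analysis of depth for regression assumes embeddings that act as linear measurements. Could a better embedding do the work of extra layers? We answer this for in-context linear regression under any prior of finite variance. We let the context length $N$ grow, with noise variance $N\tau^2$ and with the dimension and architecture fixed. If embeddings have $p$ bits, where $p\to\infty$ and $p=o(\log N)$, the best network has exactly the limiting loss of the best adaptive linear strategy with the same layer widths. If $p\sim\frac\gamma2\log_2N$, a network with $M$ channels does no better than $(1+\gamma)M$ linear measurements at the same depth, and this factor is attained up to rounding in each layer. We then solve Raj and Reddy's tree prior up to constants. If the tree reaches the noise level and $M$ exceeds a constant multiple of the depth $L$, the optimal loss with $M$ measurements has order $\tau^2+(\tau^2/M)^{1-q^L}$, for an explicit $q\in(0,1)$.

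## I. Introduction

A model that learns in context must compress many examples into a summary from which it can answer a query. Raj and Reddy [1] describe this process for *generalized linear attention transformers*. Each layer embeds every token and pools the results through a few channels. The pooled statistics form a function vector, which determines the next embedding.

These embeddings are arbitrary functions. To analyze regression, however, Ref. [1] restricts them to the form $yWx$, so that each layer measures the regression vector linearly. Under this ansatz, it shows that depth is useless for Gaussian priors. It also gives scaling arguments and experiments indicating that depth helps for a tree prior.

Neither conclusion automatically survives without the ansatz. A feedforward block could hash a token, reduce it modulo an integer, or write several statistics into the digits of one number. With unlimited precision, the last trick lets one channel of one layer carry everything. We therefore ask: **at a given numerical precision, can a nonlinear embedding do the work of additional layers?**

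### A. Related Work

*Depth and precision.* Bordelon, Letey and Pehlevan [2] study depth in linear attention as a means of iterating gradient descent. Depth and precision lower bounds are known for combinatorial tasks [3, 4]. Encoding a set in the digits of a sum appears in Deep Sets [5]. We determine how much any such encoding can gain in a statistical task.

*Reductions to linear sketches.* Li, Nguyen and Woodruff [6] reduce worst-case turnstile streaming to linear sketching. Gribelyuk et al. [7] convert integer sketches with $r$ rows into real sketches with $4r$ rows, for smooth problems on discrete Gaussian inputs. Braverman et al. [8] show that computing $t$ majorities of $n$ coins in $k$ passes needs $\Omega(t\log n/k)$ bits, in a model more general than pooling. The relation between rank $r$ and growth $n^{r/2}$ that underlies our Lemma 2 is familiar from inverse Littlewood–Offord theory [9]. Our reduction has a sharp constant and preserves both the limiting Bayes loss and the number of adaptive rounds, although every round reuses the same data.

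*Adaptive inference.* Adaptive linear measurements do not help under Gaussian priors [10]. In sparse recovery, narrowing the candidate set raises the signal-to-noise ratio, which leads to doubly logarithmic round counts [11, 12]. Our tree strategy uses this idea. Our tree lower bound uses the chain rule for relative entropy, as in Ref. [13].

### B. Summary of Contributions

Statements about networks concern the long-context limit of Ref. [1], with the dimension and architecture fixed.

- **Optimality of the linear ansatz.** At growing but sublogarithmic precision, arbitrary embeddings and linear measurements have the same optimal loss, for every prior of finite variance.
- **An exchange rate between precision and width.** Logarithmic precision multiplies the channel budget by an explicit factor, up to rounding. It supplies no further rounds of adaptivity.
- **The depth–budget law for the tree prior.** We prove matching bounds at every depth, for trees that reach the noise level and budgets of at least a constant per layer.

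## II. Finite-precision transformers and linear strategies

**In-context linear regression.** Fix $\tau>0$ and a prior $\rho_0$ on $\mathbb R^K$ with finite second moment. Given $\theta\sim\rho_0$, the context consists of $N$ independent tokens $z_i=(x_i,y_i)$, where

$$x_i\sim\mathcal N(0,I),\qquad y_i=\theta^\top x_i+\eta_i,\qquad \eta_i\sim\mathcal N(0,N\tau^2).$$

The optimal prediction for a fresh query $x$ has the form $\hat\theta^\top x$. The loss is therefore $\mathbb E\|\theta-\hat\theta\|^2$.

**Networks.** Starting from $\Phi_0=\varnothing$, an $L$-layer network computes

$$\varphi_\ell=\sum_{i=1}^N\lambda_\ell(z_i,\Phi_{\ell-1}),\qquad \Phi_\ell=\Phi_{\ell-1}\oplus\varphi_\ell,$$

and outputs $\hat\theta(\Phi_L)$. It has *precision* $p$ if each of the $d_\ell$ coordinates of $\lambda_\ell$ is an integer of magnitude at most $2^p$. After rescaling, this covers any fixed-point format. Sums are exact. The embeddings and decoder are otherwise arbitrary measurable functions and may depend on $N$.

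**Linear strategies.** Let $Y=\theta+\xi$, with independent $\xi\sim\mathcal N(0,\tau^2I)$. At layer $\ell$, a linear strategy uses its earlier outcomes to choose a matrix $W_\ell$ with at most $d_\ell$ rows, and observes $W_\ell Y$. This is the limit of the ansatz of Ref. [1]. Randomization does not lower the optimal loss, since a good seed can be fixed.

By Gram–Schmidt, we may take all rows orthonormal, within and across layers. Given $\theta$ and the past, the next outcome then has law $\mathcal N(W_\ell\theta,\tau^2I)$.

**Widths and budgets.** For fixed widths $\mathbf d=(d_1,\dots,d_L)$, write $\mathcal L_N(\mathbf d,p)$ and $\mathcal L_{\rm lin}(\mathbf d)$ for the infimal losses of networks and linear strategies. Write $\mathcal L_N(L,M,p)$ and $\mathcal L_{\rm lin}(L,M)$ when each width may be chosen from earlier outcomes, subject to $\sum_\ell d_\ell\le M$ on every input.

## III. In-context linear regression and the role of precision

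In this section, limits are taken as $N\to\infty$ with $\rho_0,K,\tau,L$ and $\mathbf d$ or $M$ fixed.

**Theorem 1.** *If $p\to\infty$ and $p=o(\log N)$, then*

$$\lim \mathcal L_N(\mathbf d,p)=\mathcal L_{\rm lin}(\mathbf d).$$

**Theorem 2.** *If $p\to\infty$ and $2p/\log_2N\to\gamma\in[0,\infty)$, then*

$$\mathcal L_{\rm lin}\big(L,\lfloor(1+\gamma)M\rfloor\big)\le\liminf\mathcal L_N(L,M,p)\le\limsup\mathcal L_N(L,M,p)\le\mathcal L_{\rm lin}(L,r)$$

*for $r=M$ and for every integer $0\le r<(1+\gamma)(M-L+1)$.*

The lower bounds are proved in App. A and the upper bounds in App. B. They coincide when $\gamma=0$, and also when $L=1$ and $(1+\gamma)M$ is not an integer. Some restriction on precision is necessary: if $\gamma>K-1$, one channel of one layer attains the loss of observing all of $Y$.

The exchange rate comes from counting bits. A channel has entropy at most $p+\frac12\log_2N+O(1)$ bits. We show that a sum must spend about $\frac12\log_2N$ bits on each direction about which it retains a nonvanishing amount of information. The remaining difficulty is that conditioning on one layer's output makes the tokens dependent. We handle this by also revealing the pooled sums over a moderate number of blocks.

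### A. Gaussian Prior

For a Gaussian prior, the posterior covariance depends only on the realized measurement matrices. Hence $\mathcal L_{\rm lin}(L,M)=\mathcal L_{\rm lin}(1,M)$ [1, 10]. Suppose that $\gamma=0$ or $(1+\gamma)M\notin\mathbb Z$. Combining the lower bound of Theorem 2 with its one-layer upper bound gives

$$\lim\mathcal L_N(L,M,p)=\mathcal L_{\rm lin}\big(1,\lfloor(1+\gamma)M\rfloor\big)\qquad\text{for every }L.$$

In these cases, depth remains useless even with arbitrary embeddings.

### B. Tree Prior

The tree prior of Ref. [1] draws independent uniform signs $s_1,\dots,s_h$ and sets

$$\theta=\kappa\sum_{m=0}^{h-1}\alpha^{m/2}s_{m+1}\,e_{s_1\dots s_m},\qquad \kappa^2=\frac{1-\alpha}{1-\alpha^h}.$$

Here $0<\alpha<1$, and the $e_v$ are orthonormal vectors indexed by the internal nodes of a binary tree. Put

$$q=\frac{\log 2}{\log(2/\alpha)}.$$

**Theorem 3.** *There are $c,C,C_0>0$, depending only on $\alpha$, with the following property. If $\alpha^h\le\tau^2\le1$, $L\ge1$ and $M\ge C_0L$, then*

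$$c\Big[\tau^2+(\tau^2/M)^{1-q^L}\Big]\le\mathcal L_{\rm lin}(L,M)\le C\Big[\tau^2+(\tau^2/M)^{1-q^L}\Big].$$

*The lower bound holds for every $M\ge1$.*

The proof is in App. C. We may take $C_0\ge2$, so that Theorem 2 allows some $r\ge\max\{M,(1+\gamma)M/2\}$. The same law therefore holds for the limiting loss of **networks with arbitrary embeddings**, with $(1+\gamma)M$ in place of $M$.

**Non-adaptive strategies.** One layer has optimal loss of order $\tau^2+(\tau^2/M)^{1-q}$. The depth-symmetric strategy of Ref. [1] levels off at $\tau^{2(1-q)}$. A constant number of channels already attains this order, and further channels reduce the loss as $M^{-(1-q)}$ until it reaches $\tau^2$.

**Adaptive strategies.** At fixed depth $L$ and small $\tau$, the budget needed for loss $O(\tau^2)$ is

$$M\asymp\tau^{-2q^L/(1-q^L)}.$$

For $\alpha=1/2$, the value used in Ref. [1], one, two and three layers need budgets of order $\tau^{-2}$, $\tau^{-2/3}$ and $\tau^{-2/7}$. Every additional layer lowers the exponent.

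Taking $L=\lceil\log\log(\tau^{-2})/\log(1/q)\rceil$ and $M=C_0L$ gives loss $O(\tau^2)$. This depth is optimal to leading order among budgets polylogarithmic in $1/\tau$. The node-by-node strategy of Ref. [1] uses order $\log(1/\tau)$ layers, which is exponentially more.

## IV. Discussion

In the limit studied here, adaptive linear measurement accounts for everything an optimal pooling network of at most logarithmic precision can achieve. The depth advantage on the tree prior is thus a property of the architecture and does not depend on the ansatz. For that prior, suitable measurements let a single layer descend many levels of the tree.

The results have limits. Theorems 1 and 2 give no rate in $N$ and no uniformity in $K$, so they make no numerical prediction for the experiments of Ref. [1]. Theorem 2 leaves a rounding gap when $\gamma>0$. We study optimal networks and make no claim about training. Finally, the proof needs additive pooling of identically treated tokens, so softmax attention and positional encodings are not covered.

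## Appendix A: From Networks to Linear Strategies

### 1. Change of Measure

We follow Le Cam's method of limit experiments. Let $P_0$ be the law of the context when $\theta=0$, and put

$$g(z)=\frac{yx}{\tau\sqrt N},\qquad G=\frac1{\sqrt N}\sum_i g(z_i),\qquad\hat\Sigma=\frac1N\sum_ix_ix_i^\top .$$

Under $P_0$, the law of $g$ does not depend on $N$. It is symmetric, with identity covariance and finite fourth moment.

The likelihood ratio of $\theta$ against $P_0$ is $\exp(\theta^\top G/\tau-\theta^\top\hat\Sigma\theta/2\tau^2)$. A network therefore has loss $\mathbb E_0\Psi(G,\hat\Sigma,\hat\theta)$, where

$$\Psi(u,\Sigma,a)=\int\|\theta-a\|^2\exp\Big(\frac{\theta^\top u}{\tau}-\frac{\theta^\top\Sigma\theta}{2\tau^2}\Big)\rho_0(d\theta).$$

Likewise, a linear strategy has loss $\mathbb E\Psi(G,I,\hat\theta)$, where it is run on $Y=\tau G$ with $G$ standard Gaussian. By Fatou's lemma, $\Psi$ is lower semicontinuous. For the rest of this appendix, tokens have law $P_0$.

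### 2. What One Pool Retains

Fix an embedding $\Lambda$ with at most $M$ integer coordinates bounded by $2^p$. For $n$ tokens, define

$$S_k=\sum_{i\le k}\Lambda(z_i),\qquad F=\mathbb E\Big[\frac1{\sqrt n}\sum_{i\le n}g(z_i)\,\Big|\,S_n\Big],\qquad J=J(\Lambda)=\operatorname{Cov}F\preceq I,$$

$$f(z)=\sqrt n\,\mathbb E[F\mid z_1=z],\qquad X_k=\sum_{i\le k}f(z_i),\qquad F_k=\sqrt n\,\mathbb E[F\mid z_1,\dots,z_k].$$

Because pooling is additive, $f$ is a function of $\Lambda(z)$ and $F_k$ is a function of $S_k$. For every unit vector $v$,

$$\mathbb E[fg^\top]=J,\qquad \operatorname{Cov}f\preceq J,\qquad \mathbb E\big(v^\top(F_k-X_k)\big)^2\le k^2/n.\tag{A1}$$

The first identity follows from symmetry among the tokens. For the others, use the orthogonal Hoeffding decomposition of $F$ over nonempty subsets of tokens, as in Ref. [14]. The singleton terms are $f(z_i)/\sqrt n$, which gives the second claim. Conditioning on $k$ tokens keeps at most a fraction $(k/n)^j$ of the subsets of size $j$. Summing over $j\ge2$ gives the third.

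**Lemma 1.** *Let $J^{\rm aff}(\Lambda)$ be the covariance of the least-squares affine regression of $g$ on $U=\Lambda(z)$. If $2^p=n^{o(1)}$, then $J(\Lambda)-J^{\rm aff}(\Lambda)\to0$, uniformly in $\Lambda$.*

*Proof.* The affine regression of $n^{-1/2}\sum g(z_i)$ on $S_n$ also has covariance $J^{\rm aff}$, so $J\succeq J^{\rm aff}$. For the converse, take components along a unit vector, so that $f,g,J,J^{\rm aff}$ are scalars.

Let $\epsilon=1/(10(M+2))$ and $T_j=\{u:P(U=u)\ge n^{-j\epsilon}\}$. Since $U$ takes $n^{o(1)}$ values, $T_1$ is nonempty for large $n$. For some $1\le j\le M+1$, the sets $T_j$ and $T_{j+1}$ have the same affine span. Choose an affine basis $(u_i)$ of this span in $T_j$.

Since $\mathbb Ef^2\le1$, we have $|f(u_i)|\le n^{j\epsilon/2}$. Apply Cramer's rule to a nonsingular integer minor. It gives an affine function $\tilde f$ that agrees with $f$ on the basis and satisfies $|\tilde f(U)|\le n^{j\epsilon/2+o(1)}$. For each $u\in T_{j+1}$, it also gives a relation

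$$cu=\sum_ic_iu_i,\qquad c=\sum_ic_i\ge1,$$

with integer coefficients of size $n^{o(1)}$.

Consider the multinomial counts of the values of $U$ among $k=\lceil n^{1/4}\rceil$ tokens. Each value in $T_{j+1}$ has expected count at least $n^{3/20}$. Moving one unit between two such counts changes their joint law by $O(n^{-3/40})$ in total variation. To see this, condition on their sum and use that a unit shift changes a binomial law by its largest atom.

Adding $c$ to the count of $u$ and subtracting $c_i$ from that of each $u_i$ thus changes the law by $o(1)$. This shift preserves $S_k$, hence $F_k$, and changes $X_k$ by $c(f(u)-\tilde f(u))$.

By (A1), $|F_k-X_k|\le2k/\sqrt n$ with probability at least $3/4$. Some count vector and its shift therefore both satisfy this bound. It follows that $|f-\tilde f|\le4k/\sqrt n=o(1)$ on $T_{j+1}$.

The event $U\notin T_{j+1}$ has probability at most $n^{-(j+1)\epsilon+o(1)}$, so $\tilde f$ and $g$ have $L^2$ norm $o(1)$ on it. Hence $\mathbb E\tilde f^2\le J+o(1)$, and

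$$J=\mathbb E[fg]=\mathbb E[\tilde fg]+o(1)\le\sqrt{J\,J^{\rm aff}}+o(1).$$

This gives $J\le J^{\rm aff}+o(1)$. ∎

**Lemma 2.** *If $J(\Lambda)$ has $r$ eigenvalues at least $\delta>0$, then for $n\ge3$ the entropy of $S_n$ satisfies*

$$H(S_n)\ge\tfrac r2\log n-C\log\log n,\qquad C=C(K,\delta).$$

*Proof.* Project $g,F,f$ onto the corresponding eigenvectors, so that they lie in $\mathbb R^r$ and $J\succeq\delta I$. Let $f^*=f(z_1)-f(z_2)$ and $g^*=g(z_1)-g(z_2)$.

For unit $v$, (A1) gives $\mathbb E(v^\top f^*)(v^\top g^*)\ge2\delta$. By Hölder's inequality, the event $\|f^*\|>R$ contributes at most $\sqrt2\,\|g^*\|_{L^4}(2r/R^2)^{1/4}$. Fix $R=R(K,\delta)\ge1$ so that this is at most $\delta$. Cauchy–Schwarz then gives

$$\mathbb E\big[(v^\top f^*)^2\,\mathbf 1_{\|f^*\|\le R}\big]\ge\delta^2/2.$$

Consequently, for $\|u\|\le1/R$,

$$|\mathbb Ee^{iu^\top f}|^2=\mathbb E\cos(u^\top f^*)\le1-\delta^2\|u\|^2/6.$$

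Esseen's inequality [15] states that every random vector $X\in\mathbb R^r$ satisfies

$$\sup_aP(\|X-a\|\le R)\le C_rR^r\int_{\|u\|\le1/R}|\mathbb Ee^{iu^\top X}|\,du.$$

So $X_k$ lies in any given unit cube with probability at most $Ck^{-r/2}$. Summing over cubes gives, for $j\ge1$,

$$\sup_a\mathbb Ee^{-\|X_k-a\|^2/j}\le C(j/k)^{r/2}.\tag{A2}$$

Now suppose $2j\le k\le\sqrt{jn}$. By (A1), $\mathbb E\|F_k-X_{k-j}\|^2\le4rj$. Therefore

$$H(S_k)-H(S_j)=I(z_1,\dots,z_{k-j};S_k)\ge I(X_{k-j};F_k)\ge\tfrac r2\log(k/j)-C.$$

The last step uses (A2) and the Donsker–Varadhan inequality

$$I(A;B)\ge\mathbb E\psi(A,B)-\log\mathbb Ee^{\psi(A,B')},$$

where $B'$ is an independent copy of $B$ and $\psi(A,B)=-\|A-B\|^2/j$.

Let $b=\lfloor\log_2n\rfloor$. Apply the entropy increment with $j=2^{b-t}$ and $k=2^{b-\lceil t/2\rceil}$. Start from $t=b$ and replace $t$ by $\lceil t/2\rceil$ until $t=1$. These $O(\log\log n)$ increments telescope from $S_1$ to $S_{2^{b-1}}$. Since $H(S_k)$ is nondecreasing, the lemma follows. ∎

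An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. Thus

$$H(S_n)\le M\big(\tfrac12\log n+p\log2+2\big).$$

If $2p/\log_2n\to\gamma$, Lemma 2 now shows that all but the largest $\lfloor(1+\gamma)M\rfloor$ eigenvalues of $J(\Lambda)$ tend to zero, uniformly in $\Lambda$.

### 3. A Central Limit Theorem at Every Layer

Take any sequence of networks with $p=O(\log N)$ and budget $M$. For Theorem 1, set $M=\sum d_\ell$. Split the tokens into $m=\lceil\log^3N\rceil$ blocks of size $n=\lfloor N/m\rfloor$, plus one leftover block. Let $\Pi_\ell$ record the pooled sums of every block in the first $\ell$ layers. It determines $\Phi_\ell$.

Each possible value $\phi$ of $\Phi_{\ell-1}$ specifies the embeddings of the first $\ell$ layers. Stack them into one embedding $\Lambda_\phi$. Put $J_\ell=J(\Lambda_{\Phi_{\ell-1}})$ and $J_0=0$. Then $J_\ell$ is determined before layer $\ell$, and

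$$J_0\preceq J_1\preceq\dots\preceq J_L\preceq I.$$

**Lemma 3.** *For $0\le\ell\le L$ there are $\Pi_\ell$-measurable vectors $\mu_\ell$, bounded in $L^2$ and with $\mu_0=0$, such that for every $u$,*

$$\mathbb E[e^{iu^\top G}\mid\Pi_\ell]-e^{iu^\top\mu_\ell-\frac12u^\top(I-J_\ell)u}\to0\quad\text{in probability.}$$

*Proof.* The case $\ell=0$ is the ordinary central limit theorem. Let $\ell\ge1$. Let $G_j$ be $n^{-1/2}$ times the sum of $g$ over block $j$, and put

$$\bar G_j=G_j\mathbf 1_{\|G_j\|\le m^{1/8}},\qquad \bar G=m^{-1/2}\sum_{j=1}^m\bar G_j,\qquad\mu_\ell=\mathbb E[\bar G\mid\Pi_\ell].$$

The $\bar G_j$ are centered by symmetry. Since $\mathbb E\|G_j\|^4$ is bounded and $mn/N\to1$, both $G_j-\bar G_j$ and $G-\bar G$ tend to zero in $L^2$.

Let $S_j^\phi$ be the sum of $\Lambda_\phi$ over block $j$. A value $\pi=(\pi_j)$ of $\Pi_\ell$ determines a value $\phi$ of $\Phi_{\ell-1}$. Induction on the layers gives

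$$\{\Pi_\ell=\pi\}=\bigcap_j\{S_j^\phi=\pi_j\}.$$

This is the rectangle property of communication protocols. The blocks therefore remain independent given $\Pi_\ell$, and on this event

$$\operatorname{Cov}(\bar G\mid\Pi_\ell)=\frac1m\sum_{j=1}^m\operatorname{Cov}(\bar G_j\mid S_j^\phi).$$

For each *fixed* $\phi$, the matrices on the right are i.i.d., with entries bounded by $m^{1/4}$. Their mean is $I-J(\Lambda_\phi)+o(1)$, uniformly in $\phi$. By Hoeffding's inequality, an entry of their average deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2\sqrt m/2}$.

There are only $N^{O(1)}$ values of $\phi$, and $\sqrt m\ge\log^{3/2}N$. A union bound gives

$$\operatorname{Cov}(\bar G\mid\Pi_\ell)=I-J_\ell+o_P(1).$$

The conditional third absolute central moments of the summands of $\bar G$ add up to at most $8m^{-1/8}$. Taylor expansion of their characteristic functions proves the claim for $\bar G$, hence for $G$. ∎

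### 4. Simulation by Linear Measurements

Choose nearly optimal networks along a subsequence that attains the lower limit of the loss. Their outputs $\hat\theta$ are tight under $P_0$. Indeed, their losses are bounded, and $\Psi(u,\Sigma,a)\to\infty$ as $\|a\|\to\infty$, uniformly for bounded $(u,\Sigma)$.

Pass to a further subsequence on which $(G,\mu_1,\dots,\mu_L,J_1,\dots,J_L,\hat\theta)$ converges in law, and keep the same symbols for the limit. Since $\hat\Sigma\to I$ and $\Psi$ is nonnegative and lower semicontinuous,

$$\liminf\mathcal L_N\ge\mathbb E\Psi(G,I,\hat\theta).\tag{A3}$$

Let $E_\ell$ be the range of $J_\ell$. These subspaces increase with $\ell$, and almost surely obey the following bounds.

- In Theorem 1, $\dim E_\ell-\dim E_{\ell-1}\le d_\ell$. This follows from Lemma 1, because adding $d_\ell$ regressors changes $J^{\rm aff}$ by a matrix of rank at most $d_\ell$.
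- In Theorem 2, $\dim E_L\le\lfloor(1+\gamma)M\rfloor$. This follows from the consequence of Lemma 2, because $\log n\sim\log N$.

Put $A_\ell=J_{\ell+1}$ for $\ell<L$, and $A_L=\hat\theta$. Let $\mathcal F_\ell$ be generated by $\mu_1,\dots,\mu_\ell,A_0,\dots,A_\ell$. At finite $N$, these variables are $\Pi_\ell$-measurable. Testing Lemma 3 against bounded continuous functions of them shows that, in the limit,

$$G\mid\mathcal F_\ell\sim\mathcal N(\mu_\ell,I-J_\ell).\tag{A4}$$

Write $V=I-J_{\ell-1}$ and $\Delta=J_\ell-J_{\ell-1}$, so that $0\preceq\Delta\preceq V$. Compare the characteristic functions in (A4) at $\ell-1$ and $\ell$. Given $\mathcal F_{\ell-1}$, the vectors $\mu_\ell-\mu_{\ell-1}$ and $G-\mu_\ell$ are independent centered Gaussians with covariances $\Delta$ and $V-\Delta$.

We reproduce this law with a randomized linear strategy acting on a standard Gaussian $G$. It starts from the deterministic matrix $J_1$. At layer $\ell$, it measures a basis of $E_\ell\cap E_{\ell-1}^\perp$ and sets

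$$\mu_\ell=\mu_{\ell-1}+\Delta V^\dagger(G-\mu_{\ell-1})+\zeta_\ell,\qquad\zeta_\ell\sim\mathcal N(0,\Delta-\Delta V^\dagger\Delta),$$

with fresh noise $\zeta_\ell$. The subspace $E_\ell$ contains the range of $\Delta$ and is invariant under $V$, hence under the pseudoinverse $V^\dagger$. So this update uses only the projection of $G$ onto $E_\ell$, which has been measured.

Given the past, the increment has covariance $\Delta$, and its covariance with $G$ is also $\Delta$. This is the required joint law. The strategy then draws $A_\ell$ from its conditional law given $\mathcal F_{\ell-1}$ and $\mu_\ell$. This preserves the joint law, because (A4) makes $A_\ell$ conditionally independent of $G$.

By induction, the strategy reproduces the law of $(G,\hat\theta)$, so its loss is the right side of (A3). It has $L$ layers and respects the required widths or budget. This proves the lower bounds in Theorems 1 and 2. ∎

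## Appendix B: From Linear Strategies to Networks

### 1. Quantization

Take a linear strategy with orthonormal rows. We may assume its output is bounded, at an arbitrarily small cost in loss.

Replace each outcome by a uniform random point of its cell in a grid of mesh $\epsilon$. Given $\theta$ and the past, this changes the law $\mathcal N(W_\ell\theta,\tau^2I)$ by $O(\epsilon)$ in total variation, uniformly in the mean. The loss therefore changes by $o(1)$ as $\epsilon\to0$. After fixing a good seed, the strategy uses only the cells of its outcomes. Almost surely no outcome lies on a cell boundary.

Under the true law, $(\theta,\tau G)$ converges in distribution to $(\theta,Y)$. It thus suffices to compute $WG+o_P(1)$, uniformly over matrices $W$ with orthonormal rows. The pair $(\theta,\hat\theta)$ then converges in law, and the loss converges by uniform integrability.

Choose integers $Q\to\infty$ with $Q\le\log N$ and $KQ^3\le2^p$. Let $\tilde g$ be $Qg$, rounded toward zero and clipped to $[-Q^2,Q^2]$ in each coordinate. Let $\tilde W$ be $QW$ rounded entrywise. The embedding $\tilde W\tilde g$ has precision $p$.

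Under $P_0$, the vector $\tilde g/Q-g$ is centered and tends to zero in $L^2$. The pool $v=\tilde W\sum_i\tilde g(z_i)$ therefore satisfies

$$v/(Q^2\sqrt N)=WG+o_P(1),$$

uniformly in $W$. For each $\theta$, the likelihood ratio converges in law to a variable of mean one. By Le Cam's first lemma, the estimate also holds under that $\theta$, and hence under the prior mixture. This completes Theorem 1 and the case $r=M$ of Theorem 2.

### 2. Packing Measurements into Channels

Suppose $v=(v_0,\dots,v_{r-1})$ is to be carried by $d$ channels, where $d<r<(1+\gamma)d$. With probability tending to one, $\|v\|_\infty\le Q^3\sqrt N$. Put $t=\lceil(3Q^3\sqrt N)^{1/d}\rceil$ and define the $d\times r$ matrix

$$B_{ji}=P_j(i)\,t^{i-j},\qquad P_j(i)=\binom ij\binom{r-1-i}{d-1-j},\qquad 0\le j<d.$$

For $0\le i<r$, the value $P_j(i)$ is nonzero exactly when $j\le i\le j+r-d$. So $B$ has integer entries of size at most $2^rt^{r-d}$. The same triangular pattern shows that the $P_j$ form a basis of the polynomials of degree less than $d$.

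If an integer vector $w\ne0$ satisfies $Bw=0$, then $\sum_iw_ix^i$ has a zero of order at least $d$ at $t$. It is then divisible by $(x-t)^d$ in $\mathbb Z[x]$. Its lowest nonzero coefficient is a multiple of $t^d\ge3Q^3\sqrt N$. Hence $Bv$ determines $v$ on the box $\|v\|_\infty\le Q^3\sqrt N$.

The embedding $B\tilde W\tilde g$ pools to $Bv$. Its entries are at most $N^{(r-d)/(2d)+o(1)}$, which is at most $2^p$ for large $N$.

A layer with $r_\ell$ measurements thus needs at most $\lfloor r_\ell/(1+\gamma)\rfloor+1$ channels. These counts add up to at most $M$ when $\sum r_\ell<(1+\gamma)(M-L+1)$. This completes Theorem 2. ∎

## Appendix C: Tree Prior

Constants in this appendix depend only on $\alpha$. Note that $1-\alpha\le\kappa^2\le1$. Put

$$a=\log_2(1/\alpha)=1/q-1,\qquad b=\log_2(M/\tau^2),\qquad x_\ell=(b/a)(1-q^\ell).$$

Then

$$x_\ell/q-x_{\ell-1}=b,\qquad x_\ell-x_{\ell-1}=bq^\ell,\qquad\alpha^{x_L}=(\tau^2/M)^{1-q^L}.\tag{C1}$$

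### 1. Lower Bound

**Noise floor.** Let $m\le h-1$ be maximal with $\alpha^m\ge\tau^2$. Since $\alpha^h\le\tau^2$, we have $\alpha^m\le\tau^2/\alpha$. Reveal $Y$ and all spins except $s_{m+1}$. This leaves a symmetric two-point problem in Gaussian noise, with the points at distance $\Theta(\tau)$. Its Bayes loss is at least $c\tau^2$.

**Depth.** If $bq^L<1/a$, then $\alpha^{x_L}\le2^{1/a}\tau^2$ and the noise floor suffices. Otherwise put $k_0=0$ and

$$k_\ell=\Big\lceil x_\ell+\frac{L-\ell+4+1/a}{a}\Big\rceil,\qquad 1\le\ell\le L.$$

By (C1), this sequence is nondecreasing and

$$b+k_{\ell-1}-k_\ell/q\le-(L-\ell)-3.\tag{C2}$$

If $k_L\ge h$, the noise floor again suffices, so assume $k_L<h$.

Let $\theta^{(k)}$ keep the coordinates of $\theta$ at depths less than $k$. It depends only on $s_1,\dots,s_k$. For a strategy with orthonormal rows, consider a modified experiment in which layer $\ell$ returns a fresh sample of $\mathcal N(W_\ell\theta^{(k_\ell)},\tau^2I)$.

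In that experiment, condition on the first $k_{\ell-1}$ spins and the first $\ell-1$ outcomes. This fixes $W_\ell$ and leaves the other spins independent and uniform. The second-moment matrix of $\theta-\theta^{(k_\ell)}$ is then diagonal, with entries at most

$$\max_{m\ge k_\ell}\alpha^m2^{k_{\ell-1}-m}=2^{k_{\ell-1}-k_\ell/q}.$$

By the chain rule and (C2), the relative entropy of the modified law of the spins and outcomes with respect to the true law is

$$\sum_\ell\frac{\mathbb E_{\rm mod}\|W_\ell(\theta-\theta^{(k_\ell)})\|^2}{2\tau^2}\le\frac12\sum_\ell2^{b+k_{\ell-1}-k_\ell/q}\le\frac18.$$

Pinsker's inequality bounds their total variation distance by $1/4$.

In the modified experiment, $s_{k_L+1}$ is independent of the outcomes and the other spins. So $\|\theta-\hat\theta\|\ge\kappa\alpha^{k_L/2}$ with probability at least $1/2$. In the true experiment, this event has probability at least $1/4$. The loss is therefore at least $\kappa^2\alpha^{k_L}/4\ge c\,\alpha^{x_L}$. ∎

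### 2. Upper Bound

**Independent noise.** We use the standard Gaussian splitting device. Let $\tau_\ell^2=2^{L-\ell+1}\tau^2$. Since $\sum_\ell\tau^2/\tau_\ell^2\le1$, the matrix $\operatorname{diag}(\tau_\ell^2)-\tau^2\mathbf 1\mathbf 1^\top$ is positive semidefinite. In each coordinate, add independent Gaussian noise with this covariance across layers. This produces copies $Y_\ell\sim\mathcal N(\theta,\tau_\ell^2I)$ that are independent given $\theta$. Layer $\ell$ measures $Y_\ell$, at a cost of one measurement of $Y$ per row.

**Parameters.** Fix an integer $d_0$ and constants $\beta\ge2$ and $\Gamma$ such that

$$\alpha^{d_0/4}\le\tfrac13,\qquad4^{1/\beta}\le\alpha^{-1/4},\qquad\alpha^{\Gamma/32}\le\alpha^2/4.$$

Put $C_0=2d_0$, $\Gamma_\ell=\Gamma\beta^{L-\ell}$ and $\bar x_\ell=\min\{x_\ell,\,a^{-1}\log_2\tau^{-2}\}$. Then $\bar x_\ell\le h$ and $\bar x_\ell/q-\bar x_{\ell-1}\le b$. Define the nondecreasing sequence

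$$k_\ell=\max\{0,\lfloor\bar x_\ell-B_1(L-\ell)-B_2\rfloor\},$$

where $2^{aB_1}=4\beta$ and $B_2>0$ is chosen below. Whenever $k_\ell>0$,

$$\begin{aligned}ak_\ell&\le\log_2\tau^{-2}-aB_1(L-\ell)-aB_2,\\ k_\ell/q-k_{\ell-1}&\le b+B_1+1-aB_1(L-\ell)-aB_2.\end{aligned}\tag{C3}$$

Layer $\ell$ receives a guess of the first $k_{\ell-1}$ spins and produces a new guess of the first $k_\ell$. It does nothing if $k_\ell=0$. We design it so that it can correct earlier mistakes.

**Measurements.** Let $v$ be a node of depth $|v|<k_\ell$. Set $j(v)=0$ if $v$ agrees with the old guess wherever both are defined. Otherwise let $j(v)$ be $k_{\ell-1}$ minus the length of their common prefix. Define positive amplitudes and weights by

$$A_v^2=\Gamma_\ell\,\alpha^{-(k_\ell-|v|)/2}\,4^{-j(v)},\qquad w_v=\frac{\tau_\ell A_v}{\kappa\,\alpha^{|v|/2}}.$$

Then

$$w_v^2=\Gamma_\ell\tau_\ell^2\kappa^{-2}\,2^{ak_\ell}\,\alpha^{(k_\ell-|v|)/2}\,4^{-j(v)}.$$

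At each depth, at most $2^{k_\ell-k_{\ell-1}+j}$ nodes have $j(v)=j$. Sum over $j$ and over depths, and use (C3). For a sufficiently large constant $B_2$, we get

$$\max_vw_v^2\le1,\qquad\sum_vw_v^2\le C\,\Gamma_\ell\tau_\ell^2\,2^{k_\ell/q-k_{\ell-1}}\le2^{\ell-L-3}M.$$

Separate the nodes by depth modulo $d_0$. Within each class, start from singletons and merge groups as long as the merged group has $\sum w_v^2\le1$. At most one group per class ends with weight at most $1/2$. There are thus at most $2^{\ell-L-2}M+d_0$ groups.

For each group, measure along $\sum_v w_ve_v$, summed over that group. Over all layers, this uses at most $M/2+d_0L\le M$ measurements. The rows in a layer have disjoint supports and norm at most one, so their noise covariance is at most $\tau_\ell^2I$.

**Decoding.** The noiseless outcome depends only on the first $k_\ell$ spins. Choose the prefix whose noiseless outcome is nearest to the observed one.

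Along any path, $j(v)$ is nondecreasing, so $A_v$ shrinks by a factor of at least 3 every $d_0$ levels. Suppose two prefixes split at the node $v$. In the measurement containing $v$, their noiseless outcomes differ by at least

$$\tau_\ell\Big(2A_v-2\sum_{i\ge1}3^{-i}A_v\Big)=\tau_\ell A_v.$$

A given wrong prefix that splits from the truth at $v$ is therefore chosen with probability at most $e^{-A_v^2/8}$.

**Propagation of errors.** Let $j_\ell$ be $k_\ell$ minus the length of the correct initial part of the new guess, with $j_0=0$. On the true path, $j(v)\le j_{\ell-1}$. If $j_{\ell-1}\le i/\beta$, the true node at depth $k_\ell-i$ has

$$A_v^2\ge\Gamma_\ell\,\alpha^{-i/4}\ge\tfrac14\Gamma_\ell\,i\log(1/\alpha).$$

At most $2^i$ prefixes split from the truth there. By the choice of $\Gamma$, for $i\ge1$,

$$P(j_\ell=i,\ j_{\ell-1}\le i/\beta)\le2^i(\alpha^2/4)^{i\beta^{L-\ell}}\le(\alpha^2/2)^{i\beta^{L-\ell}}.$$

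If $j_L>t\ge0$, consider the first $\ell$ with $j_\ell\beta^{L-\ell}>t$. At that layer, $j_{\ell-1}\le j_\ell/\beta$. Summing over $\ell$ and $i$ gives

$$P(j_L>t)\le\alpha^{2t}\sum_{\ell=1}^L\sum_{i\ge1}2^{-i\beta^{L-\ell}}\le2\alpha^{2t}.$$

Hence $\mathbb E\alpha^{-j_L}\le C$.

Finally, output any leaf that extends the last guess. Its squared error is at most $4\alpha^{k_L-j_L}/(1-\alpha)$. The loss is therefore at most

$$C\alpha^{k_L}\le C'\alpha^{\bar x_L}=C'\max\big\{\tau^2,\ (\tau^2/M)^{1-q^L}\big\}.$$

This completes the proof of Theorem 3. ∎
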